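# False convergence of Newton's method with line searches occurs for an open set of functions exactly in five or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the convergence of Newton's method to non-stationary points can always be removed by perturbing the objective function. We consider Wolfe, backtracking and exact line searches, and assume that the Hessian is positive definite at every iterate. For a generic smooth function of at most four variables, every bounded sequence of iterates converges to a local minimizer. In five or more variables there is a nonconvex polynomial of degree six such that, for every smooth function near it and each of these line searches, some starting point leads to a non-stationary limit. The threshold is explained by five equations that such a limit must satisfy when its Hessian has corank one.

## 1. Introduction

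Newton's method for minimizing $f:\mathbb R^n\to\mathbb R$ produces descent directions as long as the Hessians are positive definite, but these directions may become almost orthogonal to the gradient. This paper is about how exceptional $f$ must be for that to stop the method. We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$ and $H_k=H(x_k)$, and consider infinite sequences with

$$H_ks_k=-\alpha_kg_k,\qquad \alpha_k>0,\qquad x_{k+1}=x_k+s_k, \tag{1}$$

$$H_k \text{ positive definite and } g_k\ne0 \text{ for all } k. \tag{2}$$

The Wolfe conditions, for $0<\eta<\beta<1$, are

$$f(x_{k+1})-f(x_k)\le\eta\, g_k^ts_k, \tag{3}$$

$$g_{k+1}^ts_k\ge\beta\, g_k^ts_k. \tag{4}$$

We treat three line searches:

- **(W)** $\alpha_k$ is any step size satisfying (3) and (4).
- **(A)** $\alpha_k$ is the first of $1,\rho,\rho^2,\dots$ that satisfies (3), where $0<\rho<1$.
- **(E)** $\alpha_k$ is the smallest positive stationary point of $\alpha\mapsto f(x_k-\alpha H_k^{-1}g_k)$.

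A *Newton sequence* satisfies (1)–(2) and follows one of these rules, with fixed parameters. A *false limit* is a limit $z$ of a Newton sequence with $g(z)\ne0$.

Powell [11] found this kind of failure for systems of equations, and Fletcher [5] observed that no counterpart was known for minimization. Byrd, Marazzi and Nocedal [4] gave a reason why one is hard to find:

**Theorem 1 ([4], as stated in [10]).** *Let $f\in C^2$. If $H(z)$ has rank $n-1$ and its range does not contain $g(z)$, then no sequence satisfying (1)–(4) accumulates at $z$.* □

Mascarenhas [10] then constructed false limits for two oscillatory $C^2$ functions of two variables, and mentioned further examples with three variables and exact line searches. He gave a general technique for building examples of divergence in [9]. Jarre and Toint [7] obtained false limits for strictly convex $C^2$ functions, and Bolte and Pauwels [2] found related pathologies for smooth convex functions.

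These constructions fit the function to a prescribed behavior of the method, and [10] expresses the view that any example answering Fletcher's question must be contrived. A convex example, for instance, stops being one when we add $\varepsilon\|x\|^2$ to it. So the examples leave open whether false limits belong to Newton's method or only to specially tuned functions. We show that the answer depends on the number of variables.

We say that a property holds for *generic* $f\in C^\infty(\mathbb R^n)$ if both of the following are true:

- It holds on a residual, hence dense, set in the Whitney $C^\infty$ topology.
- For every $f\in C^\infty(\mathbb R^n)$ and $d\ge11$, it holds for $f+\pi$ for almost every polynomial $\pi$ of degree at most $d$.

**Theorem 2.** *Let $n\le4$. For generic $f\in C^\infty(\mathbb R^n)$, every bounded Newton sequence converges to a stationary point with positive definite Hessian.*

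The generic set does not depend on the starting point, the line search or its parameters. In particular, no choice of Wolfe steps can defeat it.

For $n\ge5$ we call the first five coordinates $y,a,w,p,q$ and define

$$
\begin{aligned}
f_0(x)={}&w+\tfrac12\left(w^2+p^2+q^2+(a+3y^2)^2+y^4\right)\\
&+wyp+wy^2q+w^2y^3+\tfrac{12}{25}wy^4+\tfrac12\sum_{i>5}x_{(i)}^2+\sum_{i=1}^nx_{(i)}^6,
\end{aligned} \tag{5}
$$

where $x_{(i)}$ is the $i$th coordinate. Fix a closed ball $B$, centered at the origin, outside of which $f_0\ge2$.

**Theorem 3.** *Let $n\ge5$. There is $\delta>0$ with the following property. If $f\in C^\infty(\mathbb R^n)$, $\|f-f_0\|_{C^6(B)}<\delta$ and $f\ge1$ outside $B$, then there is a point $z$ with $g(z)\neq0$ such that, for each of (W), (A) and (E) and all values of their parameters, some Newton sequence converges to $z$. Moreover, these sequences can be chosen so that:*

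*(a) for (W), $|g_{k+1}^ts_k|\le\beta|g_k^ts_k|$;*

*(b) for (A) with $\rho\ge1/2$, condition (4) holds for every $\beta>\eta$;*

*(c) for (E), $x_{k+1}$ is the global minimizer on the search ray, and (3) holds with $\eta=3/4$.*

The hypothesis covers a Whitney neighborhood of $f_0$, and all polynomials of degree six with coefficients close enough to those of $f_0$. To our knowledge, this is the first example of false convergence under (1)–(4) that is shown to survive every small perturbation of the objective function.

The number five comes from the next theorem. Let $T=D^3f$ and $U=D^4f$. We write $T[u,v]$ for the vector with $T[u,v]^te=T[u,v,e]$ for all $e$, and similarly for $U$. Let

$$N(x)=\{u:\ H(x)u=0,\ g(x)^tu=0\}.$$

**Theorem 4.** *Let $f\in C^4$ and let $z$ be a false limit. Then $N(z)\neq\{0\}$. If $N(z)$ is spanned by one vector $\kappa$, then there is a vector $v$ such that, at $z$,*

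$$Hv=-T[\kappa,\kappa],\qquad g^tv=0. \tag{6}$$

*If $H(z)$ has rank $n-1$, then $g=H\nu$ for some $\nu$, and*

$$U[\kappa,\kappa,\kappa,\nu]\;T[\kappa,\kappa,v]=U[\kappa,\kappa,\kappa,\kappa]\;T[\kappa,\nu,v]. \tag{7}$$

In rank $n-1$, theorem 1 gives two equations for $z$: $\det H=0$ and $g^t\kappa=0$. Condition (6) adds $T[\kappa,\kappa,\kappa]=T[\kappa,\kappa,\nu]=0$, and (7) is the fifth equation. We will see that these five equations, together with some strict inequalities, are also sufficient.

**Corollary 1.** *(a) Let $n\ge5$. The false limits of a generic $f$ lie in a countable union of manifolds of dimension at most $n-5$. For all $f$ in a Whitney neighborhood of $f_0$, they contain a manifold of dimension $n-5$.*

*(b) Fix $\eta$ and $\beta$. Consider the pairs $(f,x_0)\in C^\infty(\mathbb R^n)\times\mathbb R^n$ for which some choice of Wolfe steps gives a Newton sequence from $x_0$ to a false limit. This set has nonempty interior if and only if $n\ge5$.*

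These results concern exact arithmetic. In theorem 3 the starting point depends on $f$ and on the line search. We do not claim that the deterministic rules (A) and (E) fail from a set of positive measure.

Several of our tools come from earlier work. The points of corank one with $g\ne0$ and $N\ne\{0\}$ are the extraneous singularities of Branin's continuous Newton method [3], and transversality is applied to that method, and to optimization in general, in [8]. The bound on $\alpha_k$ in lemma 1 below is essentially lemma 1 of [10]. The use of self-similar iterates follows [9,10]. We turn approximate iterates into true ones by the classical method of Lyapunov and Perron.

## 2. The five equations

This section proves theorem 4. For a Newton sequence put

$$t_k=\|s_k\|,\qquad u_k=s_k/t_k,\qquad h_k=-g_k^ts_k>0.$$

**Lemma 1.** *Let $f\in C^4$ and let $\{x_k\}$ be a bounded Newton sequence with no stationary accumulation point. Then*

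$$h_k\to0,\qquad \alpha_k=O(h_k),\qquad h_k=O\left(|T(x_k)[s_k,s_k,s_k]|+t_k^4\right). \tag{8}$$

*The quantities $H_ku_k$ and $g_k^tu_k$ are $O(t_k^2)$ and tend to zero. In particular, if $(z,u)$ is an accumulation point of $(x_k,u_k)$, then $u\in N(z)$.*

*Proof.* For (W) and (A), condition (3) gives $h_k\to0$. For (E), let $\Lambda$ be a Lipschitz constant for $g$ on a ball containing the iterates. Then $h_k/t_k=(g_{k+1}-g_k)^tu_k\le\Lambda t_k$. Since $f$ decreases along the whole step,

$$f(x_{k+1})\le f\Big(x_k+\frac{h_k}{\Lambda t_k}u_k\Big)\le f(x_k)-\frac{h_k^2}{2\Lambda t_k^2},$$

and again $h_k\to0$. The second claim in (8) follows from

$$h_k=\alpha_kg_k^tH_k^{-1}g_k\ge\alpha_k\|g_k\|^2/\|H_k\|. \tag{9}$$

There are a constant $\beta'<1$ and bounded $\theta_k>0$ with $g(x_k+\theta_ks_k)^ts_k\ge-\beta'h_k$ for large $k$. For (W) and (E), take $\theta_k=1$. For (A), eventually $\alpha_k<1$, so $\alpha_k/\rho$ was rejected, and the mean value theorem gives $\theta_k<1/\rho$ with $\beta'=\eta$. Since $s_k^tH_ks_k=\alpha_kh_k$, Taylor's formula yields

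$$(1-\beta'-\theta_k\alpha_k)h_k\le\tfrac12\theta_k^2\,T(x_k)[s_k,s_k,s_k]+O(t_k^4).$$

This proves (8). Finally, $H_ku_k=-\alpha_kg_k/t_k$ and $g_k^tu_k$ are $O(h_k/t_k)$. As $h_k=O(t_k^3)$, they are both $O(t_k^2)$ and $O(h_k^{2/3})$. □

**Lemma 2.** *In the setting of lemma 1, suppose that along a subsequence $x_k\to z$, $t_k\to0$ and $t_{k+1}\le2t_k$. If $N(z)$ is spanned by $\kappa$, then (6) has a solution.*

*Proof.* Assume $\|\kappa\|=1$. By lemma 1 we can choose signs so that $\bar u_k=\pm u_k$ and $\tilde u_k=\pm u_{k+1}$ both tend to $\kappa$ along the subsequence. Write $s_k=\sigma_k\bar u_k$ and $v_k=(\tilde u_k-\bar u_k)/\sigma_k$. Lemma 1 and Taylor's formula give

$$H_{k+1}\bar u_k=\sigma_kT(z)[\kappa,\kappa]+o(t_k),\qquad g_{k+1}^t\bar u_k=O(t_k^2),$$

while $H_{k+1}\tilde u_k$ and $g_{k+1}^t\tilde u_k$ are $O(t_{k+1}^2)=O(t_k^2)$. Therefore

$$H_{k+1}v_k\to-T(z)[\kappa,\kappa],\qquad g_{k+1}^tv_k\to0,\qquad(\tilde u_k+\bar u_k)^tv_k=0.$$

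The limiting linear map $v\mapsto(H(z)v,\,g(z)^tv,\,2\kappa^tv)$ is injective. Hence $v_k$ is bounded, and its accumulation points solve (6). □

We now introduce notation that is also used in section 4. Write $x=(y,\xi)$ with $y\in\mathbb R$, and let $e_y$ be the first coordinate vector. Where the block $H_{\xi\xi}$ is positive definite, define $L=\operatorname{diag}(0,H_{\xi\xi}^{-1})$, the vector fields

$$\kappa=e_y-LHe_y,\qquad \nu=Lg,\qquad v=-LT[\kappa,\kappa],$$

and the functions

$$m=\kappa^tH\kappa,\qquad\gamma=g^t\kappa,\qquad c=T[\kappa,\kappa,\kappa],\qquad\omega=T[\kappa,\kappa,\nu],$$

$$F=U[\kappa,\kappa,\kappa,\kappa],\qquad K=T[\kappa,\kappa,v],\qquad\Delta=K\,U[\kappa,\kappa,\kappa,\nu]-F\,T[\kappa,\nu,v].$$

The five equations read

$$m=\gamma=c=\omega=\Delta=0. \tag{10}$$

The function $m$ is a Schur complement, so $H$ is positive definite exactly when $m>0$. We have $H\kappa=me_y$ and $H\nu=g-\gamma e_y$. Thus, if $\tau$ is the first coordinate of $s$, the equation $Hs=-\alpha g$ is equivalent to

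$$s=\tau\kappa-\alpha\nu,\qquad\tau m=-\alpha\gamma. \tag{11}$$

Differentiating in a direction $e$, with $DL=-L\,(DH)\,L$, we get

$$
\begin{aligned}
D\kappa\,e&=-LT[\kappa,e], & D\nu\,e&=L(He-T[\nu,e]),\\
Dm\,e&=T[\kappa,\kappa,e], & D\gamma\,e&=m\,e_y^te-T[\kappa,\nu,e].
\end{aligned} \tag{12}
$$

In particular, $D\kappa\,\kappa=v$, $Dm\,\kappa=c$, $D\gamma\,\kappa=m-\omega$ and $Dc\,\kappa=F+3K$. Differentiating once more, and using $T[\kappa,\kappa,D\nu\,\kappa]=T[\kappa,\nu,v]$, we find

$$
\begin{pmatrix}D^2m[\kappa,\kappa]&Dm\,v\\ D^2\gamma[\kappa,\kappa]&D\gamma\,v\end{pmatrix}
=\begin{pmatrix}F+2K&K\\ c-U[\kappa,\kappa,\kappa,\nu]-2T[\kappa,\nu,v]&-T[\kappa,\nu,v]\end{pmatrix}. \tag{13}
$$

The determinant of this matrix is $\Delta-cK$.

*Proof of theorem 4.* Lemma 1 gives $N(z)\ne\{0\}$. Since $t_k\to0$, we have $t_{k+1}\le t_k$ infinitely often, and lemma 2 gives (6).

Suppose $H(z)$ has rank $n-1$. Then its kernel is $N(z)$, so $g(z)$ is in its range. Multiplying the first equation in (6) by $\kappa$ and by $\nu$ gives $T[\kappa,\kappa,\kappa]=T[\kappa,\kappa,\nu]=0$. It follows that (7) is unaffected by adding multiples of $\kappa$ to $\nu$ or $v$. Rotate the coordinates so that $e_y$ spans the kernel. Then $H_{\xi\xi}(z)$ is positive definite, $m=\gamma=c=\omega=0$ at $z$, and it remains to show that $\Delta(z)=0$.

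As $c(z)=0$, lemma 1 shows that $h_k$ and $\alpha_k$ are $o(t_k^3)$. Write $s_k$ as in (11). Then $|\tau_k|/t_k\to1$ and

$$h_k=-\tau_k\gamma(x_k)+\alpha_kg_k^t\nu(x_k).$$

Both terms on the right are nonnegative, the first because it equals $\tau_k^2m(x_k)/\alpha_k$. Hence

$$|\gamma(x_k)|\le h_k/|\tau_k|=o(\tau_k^2),\qquad 0<m(x_k)\le\alpha_kh_k/\tau_k^2=o(\tau_k^2). \tag{14}$$

Assume $\Delta(z)\ne0$. By (13), some linear combination $\varphi$ of $m$ and $\gamma$ has $D^2\varphi[\kappa,\kappa]=0$ and $D\varphi\,v=1$ at $z$. The $C^1$ function $\psi=D\varphi\,\kappa$ then satisfies $\psi=0$ and $D\psi\,\kappa=1$ at $z$. With $\psi_k=\psi(x_k)$, Taylor's formula gives

$$\varphi(x_{k+1})-\varphi(x_k)=\tau_k\psi_k+o(\tau_k^2),\qquad\psi_{k+1}-\psi_k=\tau_k+o(\tau_k).$$

The first relation and (14) show that $\tau_k\psi_k=o(\tau_k^2+\tau_{k+1}^2)$. The second then implies, for large $k$,

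$$\psi_{k+1}^2-\psi_k^2\ge\tfrac34\tau_k^2-\tfrac14\tau_{k+1}^2.$$

So the positive sequence $\psi_k^2+\tau_k^2/4$ is eventually increasing. This is impossible, because it tends to zero. □

## 3. The generic case

This section proves theorem 2. Since the iterates are not assumed to converge, we must also exclude long steps between accumulation points and a slow drift along a continuum of them.

We start by counting dimensions in the space of 4-jets $(f,g,H,T,U)$. All sets below are semialgebraic. Thus they are finite unions of manifolds, and their dimensions can be bounded fiber by fiber [1].

For fixed $u\ne0$, the equations $Hu=0$ and $g^tu=0$ are $n+1$ independent linear conditions. Lines depend on $n-1$ parameters, so the jets with $N\ne\{0\}$ have codimension at least 2. Similarly, $N$ contains a fixed plane under $2n+1$ conditions, and planes depend on $2n-4$ parameters. So the jets with $\dim N\ge2$ have codimension at least 5.

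Let $\mathcal S_4$ be the set of jets with $g\ne0$ and $H$ positive semidefinite for which either $\dim N\ge2$, or $\dim N=1$ and (6) is solvable. Let $\mathcal S_5$ be obtained from $\mathcal S_4$ by removing the jets with $\operatorname{rank}H=n-1$ that violate (7). By theorem 4, the jet at any false limit is in $\mathcal S_5$.

**Lemma 3.** *The codimension of $\mathcal S_4$ is at least 4. If $n\ge3$, that of $\mathcal S_5$ is at least 5.*

*Proof.* Only the case $\dim N=1$ remains, and in it $H$ has corank one or two. Symmetric matrices of corank two have codimension 3. For them, $T[\kappa,\kappa]\in\operatorname{Range}H$ amounts to two independent conditions on $T$, for a total of 5.

Corank one and $g^t\kappa=0$ give codimension 2. The vectors $\kappa$ and $\nu$ are independent, so $T[\kappa,\kappa,\kappa]=T[\kappa,\kappa,\nu]=0$ brings it to 4. The case $T[\kappa,\kappa]=0$ requires $n-2$ further conditions. Otherwise $T[\kappa,\kappa,v]=-v^tHv\ne0$, and (7) is a nontrivial linear condition on $U$. □

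Call a pair $(z,z')$ a *jump* if

$$z'\ne z,\qquad z'-z\in N(z),\qquad N(z')\ne\{0\},\qquad f(z')=f(z).$$

**Lemma 4.** *If $n\le4$, a generic $f$ has these properties:*

*(i) the Hessian is nonsingular at every stationary point;*

*(ii) at most countably many points have their jets in $\mathcal S_4$, and none has its jet in $\mathcal S_5$;*

*(iii) there are no jumps $(z_1,z_1')$ and $(z_2,z_2')$ with $z_1\ne z_2$ and $f(z_1)=f(z_2)$.*

*Proof.* By the jet and multijet transversality theorems [6, chapter II, theorems 4.9 and 4.13], the functions whose jet or multijet extension is transversal to a given submanifold form a residual set. Polynomials of degree at most 11 interpolate any 4-jet at one point and any 2-jets at four distinct points. So, for jets of these kinds, the parametric transversality theorem gives the same transversality for $f+\pi$, for almost every $\pi$. A transversal preimage is countable when the codimension equals the dimension of the domain, and empty when it is larger.

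This proves (i), where the codimension is $n+1$. It also proves (ii), by lemma 3 and the inclusion $\mathcal S_5\subset\mathcal S_4$.

For (iii), fix one of the finitely many patterns of coincidences among the four points. Let $j\in\{2,3,4\}$ be the number of distinct points. Once these are fixed, there are $n+1$ conditions on $(g,H)$ at each of $z_1$ and $z_2$. At each of the other $j-2$ points, $(g,H)$ lies in a set of codimension at least 2. The values of $f$ satisfy $j-1$ conditions. The codimension is thus at least $2n+3j-3$. This exceeds $jn$, because $(j-2)n\le4(j-2)<3j-3$. □

*Proof of theorem 2.* Let $f$ be as in lemma 4, and let $\Omega$ be the set of accumulation points of a bounded Newton sequence. The values $f(x_k)$ decrease, so $f$ is constant on $\Omega$.

Suppose first that $\Omega$ contains a stationary point $z$. By (2) and (i), $f$ is strongly convex on a ball around $z$. If $k$ is large and $x_k$ is in this ball, then $x_k$ is close to $z$, because $f(x_k)\to f(z)$. We claim that $x_{k+1}$ is in the ball too. For (E) this holds because $f$ decreases along the step. For (W) and (A) we have $\eta h_k\le f(x_k)-f(z)=O(\|g_k\|^2)$, so (9) bounds $\alpha_k$ and $t_k=O(\|g_k\|)$. Thus the iterates stay in the ball and converge to $z$.

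Suppose now that $\Omega$ has no stationary point. Call $z$ a *departure point* if, along a subsequence, $x_k\to z$ and $x_{k+1}\to z'\ne z$. By lemma 1, $(z,z')$ is then a jump, so by (iii) there is at most one departure point. If a closed ball contains no departure point, the steps that start in it tend to zero.

Let $z\in\Omega$ not be a departure point. We claim that its jet is in $\mathcal S_4$. Otherwise $\dim N(z)=1$ and (6) has no solution. By lemma 2 there is then a closed ball of radius $r$ around $z$, without departure points, such that $t_{k+1}>2t_k$ whenever $k$ is large and $x_k$ is in the ball. Take a large $k$ with $\|x_k-z\|<r/2$. The steps keep doubling until the first $j>k$ for which $x_j$ is outside the ball. Then

$$r/2<t_k+\dots+t_{j-1}\le2t_{j-1}.$$

This is impossible for large $k$, because $x_{j-1}$ is in the ball. The claim follows, and by (ii) $\Omega$ is countable.

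If $\Omega$ had two points, one of them would not be a departure point. Choose a closed ball around it that excludes the other point, contains no departure point, and whose boundary misses the countable set $\Omega$. The iterates leave this ball infinitely often, by steps that tend to zero. So they accumulate on its boundary, a contradiction.

Hence the sequence converges to a false limit. Its jet is in $\mathcal S_5$, which contradicts (ii). □

## 4. The examples

The mechanism behind (5) is visible in the function

$$w+\tfrac12\left(w^2+(a+3y^2)^2+y^4\right)$$

of $(y,a,w)$. Here $m=6(a+4y^2)$ and $\kappa=(1,-6y,0)^t$. When $m$ is tiny, (11) shows that the Newton step is almost parallel to $\kappa$. The line through $(y,-4y^2,w)$ in this direction meets the surface $m=0$ again at $(y/2,-y^2,w)$. So the iterates can hop along this surface, halving $y$ each time, while $w$ hardly moves. The mixed terms in (5) make the five equations independent and adjust the slope along the hops, and the sixth powers bound the level sets.

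We first build such iterates for a general $f\in C^\infty$, and then check that the construction applies near $f_0$. Let $z$ satisfy (10), with $H_{\xi\xi}(z)$ positive definite and $g(z)\ne0$. Quantities written without an argument are now evaluated at $z$. Assume that

$$\mu:=F+2K>0,\qquad \ell:=\frac{2(F+3K)}{\mu}\in(0,1), \tag{15}$$

and put

$$\lambda=1-\ell,\qquad P=\frac{\ell^3(F+3K)}6>0,\qquad Q=\frac{\ell^4F}{24},\qquad V=g^t\nu.$$

We have $V=\nu^tH\nu>0$, since $\nu$ is nonzero and its first coordinate vanishes.

Write $m(x+\tau\kappa(x))-m(x)=\tau\,\bar m(x,\tau)$ with $\bar m$ smooth. Then $\bar m(x,0)=c(x)$ and $\partial_\tau\bar m(z,0)=\mu/2$. The implicit function theorem gives a smooth function $\sigma$ near $z$ with

$$\bar m(x,\sigma(x))=0,\qquad\sigma(z)=0,\qquad D\sigma\,\kappa=-\ell.$$

The map $\Phi(x)=x+\sigma(x)\kappa(x)$ describes one hop, and it preserves $m$. Its derivative $M=I+\kappa\,D\sigma$ at $z$ multiplies $\kappa$ by $\lambda$ and is the identity on the complementary hyperplane $\ker D\sigma$.

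Since $\lambda^2$ and $\lambda^3$ are not eigenvalues of $M$, matching powers of $\varepsilon$ determines a unique curve

$$X(\varepsilon)=z+\varepsilon\kappa+\varepsilon^2X_2+\varepsilon^3X_3\qquad\text{with}\qquad\Phi(X(\varepsilon))=X(\lambda\varepsilon)+O(\varepsilon^4). \tag{16}$$

The terms of order two show that $X_2-v/(1+\lambda)$ is a multiple of $\kappa$. Since $m\circ\Phi=m$, we have $m(X(\varepsilon))=m(X(\lambda\varepsilon))+O(\varepsilon^4)$, and so $m(X(\varepsilon))=O(\varepsilon^4)$.

By (10), $Dm\,\kappa=D\gamma\,\kappa=0$. Hence $\gamma(X(\varepsilon))$ has no linear term, and the coefficients of $\varepsilon^2$ in $m(X(\varepsilon))$ and $\gamma(X(\varepsilon))$ are obtained by applying the matrix (13) to $(1/2,\,1/(1+\lambda))^t$. This matrix is singular and its first row is not zero. The first coefficient vanishes, so the second does too. Therefore

$$m(X(\varepsilon))=O(\varepsilon^4),\qquad\gamma(X(\varepsilon))=\Gamma\varepsilon^3+O(\varepsilon^4) \tag{17}$$

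for a number $\Gamma$. The construction shows that $\Gamma$ depends continuously on the derivatives of $f$ at $z$ of order at most six.

**Lemma 5.** *Under the assumptions above, suppose also that*

$$0<\ell\,\Gamma<Q-P, \tag{18}$$

$$f(z+t\kappa)>f(z)\ \text{ for all } t\ne0,\qquad\liminf_{\|x\|\to\infty}f(x)>f(z). \tag{19}$$

*Then $z$ has all the properties stated in theorem 3.*

*Proof.* Let $b=Q-P>0$ and $C=4Q-3P>4b$. Let $\varepsilon_k=\varepsilon\lambda^k$, where $\varepsilon>0$ is small.

*The step sizes.* We specify $\alpha_k$ through

$$G_k=\ell\,\Gamma+V\alpha_k/\varepsilon_k^4.$$

- For (W), we choose $\alpha_k$ so that $(1-\eta)G_k=C$.
- For (E), $\alpha_k$ is an unknown, restricted by $|G_k-C|\le b$.
- For (A), $\alpha_k$ is the largest integer power of $\rho$ with $(1-\eta)G_k\le b/\rho^2$.

In the last case, replacing $\alpha_k$ by $\alpha_k/\rho$ multiplies $G_k$ by less than $1/\rho$, so

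$$b/\rho<(1-\eta)G_k\le b/\rho^2. \tag{20}$$

In all cases, (18) shows that $\alpha_k/\varepsilon_k^4$ lies between two positive constants. In particular, $\alpha_k<1$ for small $\varepsilon$.

*The candidates.* Let $\mathcal K$ be the set of sequences $(e_k,\delta_k,\alpha_k)_{k\ge0}$ in which $\alpha_k$ is as above, $\delta_k\in\mathbb R$, and $e_k=e_k'+e_k''$ with $e_k'\in\mathbb R\kappa$ and $e_k''\in\ker D\sigma$, subject to

$$\|e_k'\|\le\varepsilon_k^{5/2},\qquad\|e_k''\|\le\varepsilon_k^{13/4},\qquad|\delta_k|\le\varepsilon_k^{11/4}.$$

This set is convex and compact in the product topology. For each of its elements define

$$x_k=X(\varepsilon_k)+e_k,\qquad\tau_k=\sigma(x_k)+\delta_k,$$

$$s_k=\tau_k\kappa(x_k)-\alpha_k\nu(x_k),\qquad r_k=-\alpha_k\gamma(x_k)/\tau_k.$$

All estimates below are uniform in $k$ and over $\mathcal K$, and $o(1)$ refers to $\varepsilon\to0$. We have $x_k=z+\varepsilon_k\kappa+O(\varepsilon_k^2)$ and $\tau_k=-\ell\varepsilon_k+O(\varepsilon_k^2)$. Since $Dm\,\kappa=D\gamma\,\kappa=0$, adding $e_k$ to $X(\varepsilon_k)$ changes $m$ and $\gamma$ by $O(\|e_k''\|+\varepsilon_k\|e_k\|)$. Thus (17) gives

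$$m(x_k)=O(\varepsilon_k^{13/4}),\qquad\gamma(x_k)=\Gamma\varepsilon_k^3+O(\varepsilon_k^{13/4}),\qquad0<r_k=O(\varepsilon_k^6). \tag{21}$$

*The search lines.* From (21), $\kappa(x)^tH(x)\nu(x)=0$ and $Dc\,\kappa=F+3K$ we obtain

$$
\begin{aligned}
g_k^ts_k&=\tau_k\gamma(x_k)-\alpha_kg_k^t\nu(x_k)=-(G_k+o(1))\varepsilon_k^4,\\
s_k^tH_ks_k&=\tau_k^2m(x_k)+O(\alpha_k^2)=o(1)\,\varepsilon_k^4,\\
T(x_k)[s_k,s_k,s_k]&=\tau_k^3c(x_k)+O(\varepsilon_k^6)=-(6P+o(1))\varepsilon_k^4,\\
U(x_k)[s_k,s_k,s_k,s_k]&=(24Q+o(1))\varepsilon_k^4.
\end{aligned}
$$

Let $\chi_k(\theta)=\varepsilon_k^{-4}\left(f(x_k+\theta s_k)-f(x_k)\right)$. On bounded intervals, in the $C^2$ norm,

$$\chi_k(\theta)=-G_k\theta-P\theta^3+Q\theta^4+o(1). \tag{22}$$

We also need that, for a constant $\Theta>1$ and all small $\varepsilon$,

$$\chi_k(\theta)>0\qquad\text{for }\theta\ge\Theta. \tag{23}$$

While $\theta\|s_k\|\le1$, the remainder after the fourth order Taylor polynomial of $\chi_k$ is $O(\varepsilon_k\theta^5)$. It is below $Q\theta^4/2$ when $\theta\|s_k\|\le r$, for a small constant $r$. This gives (23) in that range. For $\theta\|s_k\|\ge r$, (23) follows from (19) by compactness, because $x_k\to z$ and $s_k/\|s_k\|\to-\kappa/\|\kappa\|$ as $\varepsilon\to0$.

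*The fixed point.* Define

$$R_k=x_k+s_k-X(\varepsilon_{k+1})-Me_k,\qquad W_k=m(x_k+s_k)-m(x_k)-r_{k+1}+r_k.$$

Since $x_k+s_k=\Phi(x_k)+\delta_k\kappa(x_k)-\alpha_k\nu(x_k)$, equation (16) gives

$$R_k=\delta_k\kappa+O\left(\varepsilon_k\|e_k\|+\varepsilon_k|\delta_k|+\varepsilon_k^4\right)=\delta_k\kappa+O(\varepsilon_k^{7/2}).$$

The definition of $\sigma$ gives

$$W_k=\tau_k\,\bar m(x_k,\sigma(x_k)+\delta_k)+O(\varepsilon_k^4)=\tau_k\delta_k\left(\mu/2+O(\varepsilon_k)\right)+O(\varepsilon_k^4).$$

Consider the map defined on $\mathcal K$ by

$$\hat e_k=-\sum_{j\ge k}M^{k-j-1}R_j,\qquad\hat\delta_k=\delta_k-\frac{2W_k}{\mu\tau_k},$$

with $\hat\alpha_k=\alpha_k$ for (W) and (A), and $\hat\alpha_k=\alpha_k+\varepsilon_k^4\chi_k'(1)/V$ for (E). Summing geometric series in each eigenspace of $M$, and using the estimate for $W_k$, we find

$$\hat e_k'=O(\varepsilon_k^{11/4}),\qquad\hat e_k''=O(\varepsilon_k^{7/2}),\qquad\hat\delta_k=O(\varepsilon_k^3).$$

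For (E), the new value of $G_k$ is $G_k+\chi_k'(1)=C+o(1)$. So, for small $\varepsilon$, the map sends $\mathcal K$ into itself. It is continuous because the series converge uniformly on $\mathcal K$. By the Schauder–Tychonoff theorem it has a fixed point.

*The verification.* At the fixed point $e_{k+1}-Me_k=R_k$, which means $x_{k+1}=x_k+s_k$. Also $W_k=0$, so $m(x_k)-r_k$ is constant. This difference tends to zero, and hence $m(x_k)=r_k$. By (11), the iterates satisfy (1) (✓). They converge to $z$, and since $r_k>0$ they satisfy (2) (✓).

By (22), on $[0,\Theta]$,

$$\chi_k(\theta)-\eta\theta\chi_k'(0)=\theta\left(Q\theta^3-P\theta^2-(1-\eta)G_k\right)+o(1). \tag{24}$$

The step $\theta s_k$ satisfies (3) exactly when the left side is not positive.

For (W), (24) equals $b-C+o(1)<0$ at $\theta=1$. Moreover, $\chi_k'(1)/\chi_k'(0)=\eta+o(1)$, which lies in $(0,\beta)$. This gives (3), (4) and (a) (✓).

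For (A), (20) and (24) show that $\theta=1$ is accepted. The earlier trials have $\theta\ge1/\rho$, and for them $Q\theta^3-P\theta^2\ge b\theta^3\ge b/\rho^3$. By (20), (23) and (24), they are all rejected. If $\rho\ge1/2$, then

$$\chi_k'(1)-\eta\chi_k'(0)=C-(1-\eta)G_k+o(1)\ge C-4b+o(1)>0,$$

which gives (b) (✓).

For (E), we have $\chi_k'(1)=0$ and $G_k=C+o(1)$. In the $C^1$ norm on $[0,\Theta]$,

$$\chi_k'(\theta)=(\theta-1)(4Q\theta^2+C\theta+C)+o(1).$$

So $\theta=1$ is the only stationary point in this interval, and by (23) it is the global minimizer on the ray. Finally, $\chi_k(1)/\chi_k'(0)=1-b/C+o(1)>3/4$, which gives (c) (✓). □

*Proof of theorem 3.* At the origin, $f_0$ has $H=\operatorname{diag}(0,1,\dots,1)$ and $g=e_w$, where $e_w,e_a,e_p$ denote coordinate vectors. Its cubic part is $3ay^2+wyp$ and its quartic part is $5y^4+wy^2q$. Hence $\kappa=e_y$, $\nu=e_w$, $v=-6e_a$, and the five equations (10) hold. The constants are listed in table 1.

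**Table 1.** The constants for $f_0$ at the origin

| $F$ | $K$ | $\mu$ | $\ell$ | $P$ | $Q$ | $\Gamma$ |
|---|---|---|---|---|---|---|
| $120$ | $-36$ | $48$ | $1/2$ | $1/4$ | $5/16$ | $2/25$ |

Only $\Gamma$ needs an argument. On the $(y,a)$ plane $\Pi$ we have $\kappa(x)=e_y-6y\,e_a-\frac{48}{25}y^3e_w+O(\|x\|^4)$, and therefore

$$\gamma(x)=2y^3-\tfrac{48}{25}y^3+O(\|x\|^4).$$

The vectors $\kappa$ and $X_2$ lie in $\Pi$, so $X(\varepsilon)$ is within $O(\varepsilon^3)$ of $\Pi$. The components of $\sigma(X(\varepsilon))\kappa(X(\varepsilon))$ normal to $\Pi$ are then $O(\varepsilon^4)$, and (16) forces $X_3\in\Pi$. Thus $\Gamma=2/25$. As $1/25<1/16$, conditions (15) and (18) hold (✓).

Next we show that the five equations are independent at the origin. There, (12) gives

$$D\kappa=-6e_a\,dy-e_w\,dp-e_p\,dw,\qquad e_y^tD\nu=0,\qquad e_a^tD\nu=da.$$

The formula $Dv\,e=-L\left(T[v,e]+U[\kappa,\kappa,e]+2T[\kappa,D\kappa\,e]\right)$ gives $e_p^tDv=2\,dp$. By the product rule,

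$$D\left(U[\kappa,\kappa,\kappa,\nu]\right)=12\,dw+\tfrac{288}{25}\,dy,\qquad D\left(T[\kappa,\nu,v]\right)=2\,dp,$$

and

$$Dm=6\,da,\qquad D\gamma=-dp,\qquad Dc=12\,dy,\qquad D\omega=2\,dq-2\,dw+6\,da,$$

$$D\Delta=-36\left(12\,dw+\tfrac{288}{25}\,dy\right)-240\,dp.$$

These five differentials are linearly independent (✓).

The map $(m,\gamma,c,\omega,\Delta)$ involves derivatives of $f$ of order at most four. If $f$ is close to $f_0$ in $C^6(B)$, the two maps are $C^1$ close near the origin. So the solutions of (10) near the origin form a nonempty manifold of dimension $n-5$, whose distance to the origin tends to zero as $f\to f_0$. By continuity, at each such solution $z$ the block $H_{\xi\xi}$ is positive definite, $g\neq0$, and (15) and (18) hold.

It remains to check (19). By (10), $f(z+t\kappa)-f(z)=Ft^4/24+O(|t|^5)$, uniformly for $f$ near $f_0$. This settles $0<|t|\le r$ for a fixed small $r$. On the rest of the line inside $B$, we use the closeness of $f$ to $f_0$ and $f_0(te_y)=5t^4+t^6$. Outside $B$ we have $f\ge1>f(z)$ (✓). Lemma 5 now proves the theorem. □

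*Proof of corollary 1.* The first claim in (a) follows from theorem 4, lemma 3 and the transversality argument in lemma 4. The second was obtained in the proof of theorem 3. For $n\le4$, (b) follows from theorem 2.

For $n\ge5$ we prepend $n$ steps by interpolation, in the spirit of [9]. Take $R>1$ larger than the radius of $B$, and $S>1/\beta$. Let $e^1,\dots,e^n$ be the coordinate vectors and put $z_j=R(e^{j+1}+\dots+e^n)$, with $z_n=0$. Using cutoff functions, construct a smooth $f_1$ that equals $f_0$ on $B$, is at least 2 outside $B$, and satisfies

$$f_1(z_j+\zeta)=2RS(n-j)+S\,\zeta^te^{j+1}+S\|\zeta\|^2/R$$

for small $\zeta$ and $0\le j<n$.

The Newton step from $z_j$ with $\alpha_j=2$ leads to $z_{j+1}$ and satisfies (3) and (4) strictly. Its endpoint has derivative $-I$ with respect to the starting point. Therefore $\partial x_n/\partial\alpha_j=\pm Re^{j+1}/2$, and the map $(\alpha_0,\dots,\alpha_{n-1})\mapsto x_n$ has an invertible derivative.

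By the inverse function theorem, for all $(f,x_0)$ near $(f_1,z_0)$, every point in a fixed neighborhood of the origin can be reached by $n$ steps satisfying (1)–(4). For $f$ close enough to $f_1$, this neighborhood contains a tail of the sequence given by theorem 3 for (W). Joining the $n$ steps to this tail proves (b). □

## References

1. J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.
2. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Prog. **195**, 553–603, 2022.
3. F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, IBM J. Res. Develop. **16**, 504–522, 1972.
4. R. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Prog. **99**, 127–148, 2004.
5. R. Fletcher, *Practical methods of optimization*, second edition, Wiley, Chichester, 1987.
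6. M. Golubitsky and V. Guillemin, *Stable mappings and their singularities*, Springer, New York, 1973.
7. F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Prog. **158**, 23–34, 2016.
8. H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear optimization in finite dimensions*, Kluwer, Dordrecht, 2000.
9. W. F. Mascarenhas, On the divergence of line search methods, Comput. Appl. Math. **26**, 129–169, 2007.
10. W. F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Prog. **112**, 327–334, 2008.
11. M. J. D. Powell, A hybrid method for nonlinear equations, in P. Rabinowitz (ed.), *Numerical methods for nonlinear algebraic equations*, 87–114, Gordon and Breach, London, 1970.
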